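\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{\Large Efficient label acquisition for misspecified classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a parametric multiclass classifier can be fitted from $m$ selectively acquired labels when no parametric model for the data is correct. The target is the member of the family with the smallest zero--one risk, which cannot be estimated at the parametric rate from a random sample. Under smoothness and nondegeneracy conditions, we show that the local minimax excess risk over all sequential acquisition strategies is asymptotic to $\Phi^\star/(2m)$, where $\Phi^\star$ is the square of an explicit integral over the decision faces. An adaptive procedure attains the bound and gives an asymptotically normal estimator. We also find the thresholds, in the size of the unlabeled pool and in the number of labeling rounds, at which the bound becomes attainable. Finally, we obtain the exact constant when the family is known to contain the Bayes rule but the posterior probabilities are otherwise unrestricted. This constant is a step function of the pool size. It can drop each time the pool becomes large enough to supply labels at junctions of one more class, although such junctions contribute nothing to the curvature of the risk.
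\end{abstract}

\noindent\textbf{Keywords:} active learning; classification risk; label acquisition; maximum score; misspecification; optimal design; semiparametric efficiency.

\section{Introduction}

Linear and quadratic discriminant rules are routinely applied to data that are not Gaussian. What is then wanted is the rule of that form with the smallest probability of error. If features are plentiful and labels are expensive, the investigator must decide which labels to buy in order to find this rule, and would like to know how well any choice could do.

For a correctly specified model, \citet{SMa} answer the design question. With $n$ feature vectors and acquisition probability $a(y)$, the expected excess risk of an efficient estimator is asymptotic to $\tr\{H_RI(a)^{-1}\}/(2n)$. Here $I(a)$ is the Fisher information and $H_R$ is the curvature of the risk, an integral over the active Bayes faces \citep{SMb}. They minimize this criterion and attain the minimum in two stages; \citet{SMc} allow the annotator to abstain. They also point out that optimality depends on the model being right. In their Dry Bean analysis, where the Gaussian model is only an approximation, random acquisition has the smallest mean error at the largest budget.

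Replacing $I(a)^{-1}$ by a sandwich covariance does not resolve the difficulty. A misspecified likelihood converges to a pseudo-true value \citep{White}, which in general does not minimize the zero--one risk. Minimizing the empirical error instead leads to the maximum score estimator \citep{Manski} and to cube-root asymptotics \citep{KP}. Smoothing improves the rate, but under finite smoothness no estimator reaches the parametric rate \citep{H92,H93}. Even when the family contains the Bayes rule, the semiparametric information is zero \citep{Chamberlain}. Under a fixed acquisition probability there is thus no information matrix to optimize.

Sequential acquisition is known to improve the rate. For two classes, disagreement-based methods \citep{BBL,Kolt,Hanneke} have excess risk of order $1/m$, up to logarithms, when the risk grows quadratically and the disagreement coefficient is bounded, as it is for smooth families \citep{Friedman}. Lower bounds on rates are given by \citet{CN} and \citet{HY}, and multistage M-estimators are studied by \citet{MBM}. The closest earlier work is that of \citet{DN}. For high-dimensional binary linear threshold rules, they reach the parametric rate up to a logarithmic factor by repeated subsampling near the estimated boundary. They show that two rounds suffice above the smoothness level $(1+\sqrt3)/2$, and that finitely many suffice above one. These results leave open the optimal constant, and with it the question of how labels should be distributed \emph{along} the boundary. For a single threshold on the line, where that question does not arise, efficient procedures are classical \citep{LR}.

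A separate literature gives exact optimal sampling probabilities for smooth losses and regular functionals, all of them forms of the allocation of \citet{Neyman}; see \citet{Bach}, \citet{WZM}, \citet{Imberg}, \citet{ZC} and \citet{MC}. It requires a square-integrable influence function, which the minimizer of the zero--one risk does not have.

This paper supplies the efficiency theory for the zero--one problem. The derivative of the optimal parameter with respect to the posterior probabilities is a finite measure carried by the decision faces. Random sampling pays for the $L^2$ norm of this measure, which is infinite. Controlled acquisition pays only for a weighted total variation. The resulting local minimax excess risk is
\[
\frac{\Phi^\star}{2m}+o(m^{-1}),\qquad
\Phi^\star=\Big\{\sum_{k<l}\int_{\cF_{kl}}f\,\sigma\,(v^\top H^{-1}v)^{1/2}\,dS\Big\}^2 ,
\]
where $f$ is the feature density, $\sigma$ measures the label noise on a face, $v$ is the velocity of the face under a change of parameter, and $H$ is the Hessian of the risk. The result covers any number of classes and curved boundaries, and the lower bound applies to every sequential strategy.

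Two further results accompany the bound. The first gives the minimax rate jointly in the number of labels, the size of the pool and the number of rounds. It shows, in our setting, that the smoothness thresholds of \citet{DN} cannot be lowered by any procedure. The second concerns the intermediate assumption that the form of the boundary is correct. The trace-inverse criterion of \citet{SMa} then reappears, with the information of a label computed only among the classes tied for the maximum. Junctions of three or more classes become valuable design points, and the optimal constant depends on which junctions the pool can reach.

Section~\ref{sec:setting} describes the setting, and Section~\ref{sec:bound} states the efficiency bound. Section~\ref{sec:adaptive} constructs the adaptive procedure. Section~\ref{sec:resources} treats pool size and rounds, and Section~\ref{sec:junction} treats correctly specified boundaries. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} give a discussion and conclusions. All proofs are in the Supplementary Material.

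\section{Controlled label acquisition for a working classifier}\label{sec:setting}

Let $(Y,Z)\in\R^p\times\{1,\ldots,g\}$ have distribution $P$, with feature density $f$ and posterior probabilities $\tau_k(y)=\Pr(Z=k\mid Y=y)$. The working family is
\[
C_\theta(y)=\arg\max_k\delta_k(y;\theta),\qquad\theta\in\Theta,
\]
where $\Theta\subset\R^d$ is compact, the discriminants $\delta_k$ are infinitely differentiable on $\R^p\times\R^d$, and ties go to the smallest index. Linear and quadratic discriminant rules are examples, once redundant coefficients have been fixed. The risk is $R_P(\theta)=P\{C_\theta(Y)\ne Z\}$. No parametric relation between $\tau$ and the discriminants is assumed.

Write $g_{kl}=\delta_k-\delta_l$, and let $S(y;\theta)$ be the set of classes attaining $\max_k\delta_k(y;\theta)$. For $k<l$, the active face and its velocity are
\[
\cF_{kl}(\theta)=\{y:S(y;\theta)=\{k,l\}\},\qquad
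v(s;\theta)=\frac{\nabla_\theta g_{kl}(s;\theta)}{\|\nabla_yg_{kl}(s;\theta)\|},\quad s\in\cF_{kl}(\theta).
\]
Fix $\beta>1$. The H\"older norm $\|\cdot\|_\beta$ bounds all derivatives of order at most $\lceil\beta\rceil-1$, together with the H\"older constants of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones. We call $P$ \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(C1)] The density $f$ vanishes outside a closed ball $\cY$, and $\|f\|_\beta<\infty$ on $\R^p$. On $\cY$, each $\tau_k$ is positive and $\|\tau_k\|_\beta<\infty$.
\item[(C2)] Some interior point $\theta_P$ of $\Theta$ satisfies $\inf\{R_P(\theta):\theta\in\Theta,\ \|\theta-\theta_P\|\ge\epsilon\}>R_P(\theta_P)$ for all $\epsilon>0$.
\item[(C3)] For $y\in\cY$ and $k\in S(y;\theta_P)$, the vectors $\nabla_yg_{lk}(y;\theta_P)$, $l\in S(y;\theta_P)\setminus\{k\}$, are linearly independent.
\item[(C4)] The matrix $H=H_P=\nabla^2R_P(\theta_P)$ is positive definite, and $fv$ does not vanish identically on the faces at $\theta_P$.
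\end{enumerate}
Condition (C3) is the transversality condition of \citet{SMb}, imposed here on the best working rule. The argument $\theta$ is omitted when it equals $\theta_P$, and $\cF$ denotes the union of the faces. The excess risk is $\cE_P(\theta)=R_P(\theta)-R_P(\theta_P)$. Let $\cN_\eta$ be the set of distributions $Q$ with feature density $f$ whose posterior probabilities satisfy $\max_k\|\tau^Q_k-\tau_k\|_\beta\le\eta$ on $\cY$.

\begin{proposition}\label{prop:geometry}
Under (C1)--(C3), $\nabla R_P$ has finite $\beta$-H\"older norm near $\theta_P$, and
\begin{equation}\label{eq:gradient}
\nabla R_P(\theta)=-\sum_{k<l}\int_{\cF_{kl}(\theta)}f(\tau_k-\tau_l)\,v\,dS .
\end{equation}
If $P$ is regular and $\eta$ is small, then every $Q\in\cN_\eta$ is regular and $\cE_Q(\theta)\ge c\|\theta-\theta_Q\|^2$ on $\Theta$, with a common $c>0$. Moreover, $\theta_Q$ and $H_Q$ are continuous functions of $\tau^Q$ in the $C^1$ norm.
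\end{proposition}

Supplementary Section~\ref{S:geometry} contains the proof. Boundary formulas of the type \eqref{eq:gradient} are familiar; see \citet{KP} and \citet{ML}. In a correctly specified model $\tau_k=\tau_l$ on $\cF_{kl}$, and $H$ is the matrix $H_R$. Otherwise $\tau_k-\tau_l$ need not vanish on the faces, and only the average \eqref{eq:gradient} is zero at $\theta_P$.

A \emph{strategy} observes the features of $n$ independent units and acquires at most $m$ of their labels, in at most $K$ rounds. Each batch may depend on all features, on all earlier answers and on auxiliary randomization. The strategy returns $\widehat\theta\in\Theta$. The value $K=\infty$ allows labels to be requested one at a time. The minimax excess risk is
\[
\cR_\eta(m,n,K)=\inf_{\text{strategies}}\ \sup_{Q\in\cN_\eta}E_Q\{\cE_Q(\widehat\theta)\}.
\]
Throughout, $P$ is regular, $\eta>0$ is small enough for Proposition~\ref{prop:geometry}, $K$ is fixed, and $m\to\infty$ with $n=n(m)\ge m$. We use the exponents
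\begin{equation}\label{eq:exponents}
\gamma=\frac{\beta}{2\beta+1},\qquad\alpha_0=0,\qquad\alpha_j=\gamma(1+\alpha_{j-1})=\gamma+\cdots+\gamma^j .
\end{equation}
They satisfy $\alpha_1<1/2<\alpha_\infty=\beta/(\beta+1)$.

\section{The efficiency bound for label acquisition}\label{sec:bound}

On $\cF_{kl}$, define
\[
\sigma^2=\tau_k+\tau_l-(\tau_k-\tau_l)^2,
\]
the conditional variance of $\one(Z=k)-\one(Z=l)$. With $\|x\|_A=(x^\top Ax)^{1/2}$, put
\begin{equation}\label{eq:Phi}
\Phi^\star(P)=\Big(\int_{\cF}f\,\sigma\,\|v\|_{H^{-1}}\,dS\Big)^2 .
\end{equation}
This number is positive and does not depend on the parameterization of the family.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Whatever the pool size,
\[
\liminf_{m\to\infty}m\,\cR_\eta(m,n,\infty)\ge\tfrac12\Phi^\star(P).
\]
\item[(ii)] If $m=o(n^{2\gamma})$ and $\alpha_K>1/2$, then
\[
\lim_{m\to\infty}m\,\cR_\eta(m,n,K)=\tfrac12\max_{Q\in\cN_\eta}\Phi^\star(Q),
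\]
and the right-hand side tends to $\Phi^\star(P)/2$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Supplementary Section~\ref{S:lower} and part (ii) in Supplementary Section~\ref{S:upper}. In terms of label complexity, an expected excess risk $\epsilon$ costs $\Phi^\star/(2\epsilon)$ labels to first order.

The constant identifies an oracle design. Suppose that \eqref{eq:gradient} were estimated from $m$ labels placed on $\cF$ with probability density $q$. A Newton step would convert the label noise into an excess risk of $(2m)^{-1}\int_\cF f^2\sigma^2\|v\|^2_{H^{-1}}q^{-1}dS$. By the Cauchy--Schwarz inequality the integral has minimum $\Phi^\star$, reached at
\begin{equation}\label{eq:oracle}
q^\star(s)\propto f(s)\,\sigma(s)\,\|v(s)\|_{H^{-1}} .
\end{equation}
Theorem~\ref{thm:main} says that this allocation cannot be improved by sampling elsewhere or by any sequential device. It also says that ignorance of the faces, of $\sigma$ and of $H$ costs nothing at first order.

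Margin sampling selects a thin band $|g_{kl}|\le\text{constant}$, and so spreads labels over the faces with density proportional to $f/\|\nabla_yg_{kl}\|$. The design \eqref{eq:oracle} multiplies this by $\sigma\|\nabla_\theta g_{kl}\|_{H^{-1}}$. The second factor is a leverage of the kind found by \citet{SMa}. The first depends on the true label noise, which a misspecified fit need not reveal. With two classes, the fitted probabilities equal $1/2$ along the entire boundary, whereas $\sigma=2(\tau_1\tau_2)^{1/2}$ can be close to zero on much of it.

\section{Adaptive efficient acquisition}\label{sec:adaptive}

The procedure combines the smoothing of \citet{H92}, localization to regions of disagreement as in \citet{BBL} and \citet{DN}, and augmented inverse-probability weighting \citep{RRZ}. The only knowledge of $P$ that it requires is the exponent $\beta$.

A \emph{kernel} is a smooth function $\kappa$ supported in the unit ball, with integral one and with vanishing moments of orders $1,\ldots,\lceil\beta\rceil-1$. For $\beta\le2$ it can be nonnegative. For every $\beta$, the norm $\|\kappa\|_1=\int|\kappa|$ can be made arbitrarily close to one (Supplementary Section~\ref{S:upper}). Define the smoothed rule and its gradient by
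\[
\pi_k(y;\theta,b)=\int\one\{C_{\theta+bx}(y)=k\}\kappa(x)\,dx,\qquad\phi_k(y;\theta)=\nabla_\theta\pi_k(y;\theta,b).
\]
Let $D(\theta,r)$ be the set of $y$ at which the rules indexed by the closed ball $B(\theta,r)$ do not all agree. Let $K$ be the smallest integer with $\alpha_K>1/2$. Every step below uses units that have not been used before.

\paragraph{Pilot rounds.}
Put $m_0=m/\log^4m$, $r_0=1/\log m$ and, for $j\ge1$,
\[
N_j=\lceil m_0^{1+\alpha_{j-1}}\rceil,\qquad b_j=m_0^{-\alpha_j/\beta},\qquad r_j=b_j^\beta\log^2m .
\]
The first round labels $2N_1$ units. From the first half, compute the minimizer $\theta^{(0)}$ of the empirical error over $\Theta\cap m^{-1}\mathbb Z^d$. Compute also the class frequencies $\widehat\tau(y)$ in cubes of side $m^{-1/(p+2)}$, with value $1/g$ in empty cubes.

For $j=1,\ldots,K-1$, take $N_j$ units and let $\theta^{(j)}$ minimize
\[
\widehat R_j(\theta)=1-N_j^{-1}\sum_i\pi_{Z_i}(Y_i;\theta,b_j)\quad\text{over }B(\theta^{(j-1)},r_{j-1}).
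\]
For $j=1$ the units are the second half of the first round. For $j\ge2$, round $j$ labels only those in $D(\theta^{(j-1)},r_{j-1}+b_j)$, since the others contribute a constant. Set $\widetilde\theta=\theta^{(K-1)}$ and $\widehat H=\nabla^2\widehat R_{K-1}(\widetilde\theta)$.

\paragraph{Final round.}
Put $N=\min(\lfloor n/3\rfloor,m^g)$ and choose a bandwidth $b$ with
\begin{equation}\label{eq:bandwidth}
m^{-1/(2\beta)}/\log m\le b=o(m^{-1/(2\beta)}),\qquad Nb/m\to\infty .
\end{equation}
This is possible when $m=o(n^{2\gamma})$. Let $\widehat V(y)$ be the covariance matrix of $\phi_Z(y;\widetilde\theta)$ when $Z$ has distribution $\widehat\tau(y)$. The acquisition score is
\begin{equation}\label{eq:score}
q(y)=\big[\tr\{\widehat H^{-1}\widehat V(y)\}\big]^{1/2}+\frac{\one\{y\in D(\widetilde\theta,2b)\}}{b\log m}.
\end{equation}
Let $\overline q$ be its average over $N$ unlabeled units. Among $N$ further units, acquire labels independently with probability
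\begin{equation}\label{eq:a}
a(y)=\frac{m(1-1/\log m)}{N\overline q}\,q(y),
\end{equation}
and let $\Delta_i$ indicate acquisition. The estimator $\widehat\theta$ minimizes $\|\Psi(\theta)\|$ over $B(\widetilde\theta,b)$, where, with $0/0=0$,
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\frac1N\sum_{i=1}^N\sum_{k=1}^g\phi_k(Y_i;\theta)\Big[\widehat\tau_k(Y_i)+\frac{\Delta_i}{a(Y_i)}\{\one(Z_i=k)-\widehat\tau_k(Y_i)\}\Big].
\end{equation}
If a step is undefined, would exceed the budget or leads outside $\Theta$, the procedure stops and returns a fixed point of $\Theta$.

\begin{theorem}\label{thm:adaptive}
Suppose that $m=o(n^{2\gamma})$. Uniformly over $Q\in\cN_\eta$,
\[
m\,E_Q\{\cE_Q(\widehat\theta)\}\le\tfrac12\|\kappa\|_1^2\,\Phi^\star(Q)+o(1).
\]
If $\kappa\ge0$, then the left-hand side equals $\Phi^\star(Q)/2+o(1)$, and under $P$
\[
\sqrt m(\widehat\theta-\theta_P)\overset d\longrightarrow N(0,H^{-1}\Omega H^{-1}),\qquad
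\Omega=\Phi^\star(P)^{1/2}\int_\cF f\sigma\frac{vv^\top}{\|v\|_{H^{-1}}}\,dS .
\]
\end{theorem}

See Supplementary Section~\ref{S:upper} for the proof. For a nonnegative kernel, neither its shape nor the bandwidth appears in the limit. Under random sampling the variance of a smoothed gradient grows like $1/b$. Sampling in proportion to the size of that gradient removes the factor.

\section{Pool size and the number of labeling rounds}\label{sec:resources}

Theorem~\ref{thm:main}(ii) asks for a large enough pool and for enough rounds. Both requirements are intrinsic to the problem.

\begin{theorem}\label{thm:resources}
Let $\varrho=m^{-1}+n^{-2\gamma}+m^{-2\alpha_K}$. There are positive constants $c$ and $C$ such that, for all large $m$,
\[
c\,\varrho\le\cR_\eta(m,n,K)\le
\begin{cases}C\varrho,&\alpha_K>1/2,\\ C\varrho\log^8m,&\alpha_K\le1/2.\end{cases}
\]
In particular, $m\,\cR_\eta(m,n,K)\to\infty$ if $m/n^{2\gamma}\to\infty$ or if $\alpha_K<1/2$.
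\end{theorem}

Supplementary Section~\ref{S:resources} gives the proof. The term $n^{-2\gamma}$ is the rate for a completely classified sample, found by \citet{H93} in the binary response model. It is reached with only $n^{2\gamma}$ labels. Under misspecification, therefore, a vanishing fraction of the labels already gives the order of accuracy of complete classification.

The term $m^{-2\alpha_K}$ is the cost of limited interaction. Since $\alpha_2>1/2$ exactly when $\beta>(1+\sqrt3)/2$, a pilot followed by one batch is efficient above this level of smoothness. Below it, every two-stage procedure loses a power of $m$. The same dichotomy holds for $K$ rounds, according as $\gamma^K$ is smaller or larger than $(\beta-1)/(2\beta)$.

\section{Correctly specified boundaries and the value of junctions}\label{sec:junction}

Suppose now that the investigator trusts the form of the decision boundary, but not the model for the posterior probabilities. Let $\cR^{\mathrm B}_\eta(m,n,K)$ be the minimax excess risk over those $Q\in\cN_\eta$ for which $C_{\theta_Q}$ is a Bayes rule. For two classes this is the median restriction of the maximum score model. We center the neighborhood at a distribution that follows the working model,
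\begin{equation}\label{eq:correct}
\tau_k(y)\propto\exp\{\delta_k(y;\theta_P)\}.
\end{equation}
We also exclude tie sets that merely touch the support.
\begin{enumerate}
\item[(C5)] For each set $S$ of classes, $\{y\in\supp f:S\subseteq S(y)\}$ is the closure of $\{y:f(y)>0,\ S\subseteq S(y)\}$.
\end{enumerate}
Let $t_k(y)=\nabla_\theta\delta_k(y;\theta_P)$ and define
\[
J_S(y)=\sum_{k\in S}\tau_k(t_k-\bar t_S)(t_k-\bar t_S)^\top,\qquad
\bar t_S=\frac{\sum_{k\in S}\tau_kt_k}{\sum_{k\in S}\tau_k}.
\]
For $S=\{1,\ldots,g\}$ this is the conditional label information of the parametric model. The relevant matrix here is $J_{S(y)}(y)$, which involves only the tied classes and vanishes off the boundary. Put
\begin{equation}\label{eq:Phij}
\Phi_j=\inf_\nu\ \tr\Big[H\Big\{\int J_{S(y)}(y)\,d\nu(y)\Big\}^{-1}\Big].
\end{equation}
The infimum is over finitely supported probability measures on $\{y:f(y)>0,\ |S(y)|\le j+1\}$, and a singular matrix gives the value $+\infty$. Let $j^\star+1$ be the largest number of classes tied at a point of $\supp f$.

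\begin{theorem}\label{thm:junction}
Assume \eqref{eq:correct}, (C5) and $\alpha_K>1/2$, and let $1\le j\le j^\star$. Suppose that $n/m^{1+j/(2\beta)}\to\infty$ and, if $j<j^\star$, that $n/m^{1+(j+1)/(2\beta)}\to0$. Then
\[
\lim_{\eta\to0}\liminf_{m\to\infty}m\,\cR^{\mathrm B}_\eta(m,n,K)
=\lim_{\eta\to0}\limsup_{m\to\infty}m\,\cR^{\mathrm B}_\eta(m,n,K)=\tfrac12\Phi_j .
\]
\end{theorem}

The proof is in Supplementary Section~\ref{S:junction}. Comparison with Theorem~\ref{thm:main} gives $\Phi_{j^\star}\le\cdots\le\Phi_1\le\Phi^\star(P)$.

The steps can all be strict. Take $\delta_k(y;\theta)=\mu_k^\top y+\theta_k$ with $\sum_k\theta_k=0$ and $\theta_P=0$, where the $\mu_k$ are the vertices of a centered regular simplex in $\R^{g-1}$. Let $f$ be radial and positive exactly on an open ball. By symmetry $H=h\,\mathrm{Id}$ for some $h>0$. Every design with information matrix $I$ has $\tr(I^{-1})\ge d^2/\tr I$, with equality after averaging over permutations of the classes. Also $\tr J_{S(y)}(y)=(|S(y)|-1)\max_k\tau_k(y)$. Hence
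\[
\Phi_j=\frac{h(g-1)^2}{\sup\{(|S(y)|-1)\max_k\tau_k(y):f(y)>0,\ |S(y)|\le j+1\}}.
\]
As the $\mu_k$ shrink, every $\tau_k$ tends uniformly to $1/g$, and $\Phi_j/\Phi_1\to1/j$ for $1\le j\le g-1$. With the labeling budget fixed, additional unlabeled features can thus divide the excess risk by nearly $g-1$, even when their distribution is already known.

The reason is that a label at a junction of $j+1$ classes measures $j$ independent contrasts at once. A unit can serve this purpose only if it lies within about $m^{-1/(2\beta)}$ of the junction, and the pool contains about $nm^{-j/(2\beta)}$ such units. Under arbitrary misspecification the gain disappears, because the posterior at a junction then says nothing about the rest of the faces.

\section{Discussion}\label{sec:discussion}

The best place to acquire labels depends on how much of the model is believed. Under a correct parametric model, labels anywhere and the features themselves can be informative, and the design of \citet{SMa} applies. If only the boundary is correct, the usable information lies on the boundary, and labels may be concentrated near finitely many points, including junctions. If neither is assumed, every moving part of every face must be sampled, with density \eqref{eq:oracle}.

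The results have several limitations. The dimensions are fixed, the features are bounded, and the optimal parameter is unique and nondegenerate. The returned classifier is required to belong to the working family. We have not determined the constants at the thresholds, or where the pool or the number of rounds sets the rate. The strategy used for Theorem~\ref{thm:junction} computes its design from the center of the neighborhood, whereas that of Section~\ref{sec:adaptive} does not. Finally, the tuning constants and the initial grid search were chosen to make the proofs transparent, and finite-sample performance has not been studied.

\section{Conclusion}\label{sec:conclusion}

Controlled acquisition turns the estimation of the best working classifier into a regular problem, with an explicit efficiency bound and a normal limit. The bound is attainable once the pool size and the number of rounds exceed thresholds set by the smoothness, and it is unattainable below them. When the boundary is correctly specified the bound can be lowered, in steps that correspond to the multiclass junctions within reach of the pool.

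\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

Constants $c,C>0$ may change from line to line, and do not depend on $m$ or on $Q\in\cN_\eta$. An event has \emph{overwhelming probability} if its complement has probability $O(m^{-L})$ for every $L$, uniformly in $Q$. The coordinate vectors of $\R^g$ are $e_1,\ldots,e_g$.

\section{Geometry of the working decision boundary}\label{S:geometry}

For $u=(u_1,\ldots,u_g)\in C^1(\R^p)$ vanishing outside $\cY$, put $A_u(\theta)=\int u_{C_\theta(y)}(y)\,dy$. Thus $R_P=1-A_{f\tau}$. The \emph{gap} of class $k$ at $(y,\theta)$ is $\max_l\delta_l(y;\theta)-\delta_k(y;\theta)$.

\begin{lemma}\label{lem:geometry}
There is a ball $U$ centered at $\theta_P$ on which (C3) and the following statements hold.
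\begin{enumerate}
\item[(a)] We have $\nabla A_u(\theta)=\sum_{k<l}\int_{\cF_{kl}(\theta)}(u_k-u_l)v\,dS$. On $U$, $\|\nabla A_u\|_{C^1}\le C\|u\|_{C^1}$ and $\|\nabla A_u\|_\beta\le C\|u\|_\beta$.
\item[(b)] For small $r\le r'$, the set of $y\in\cY$ at which $i+1$ classes have gap at most $r$ has volume at most $Cr^i$. The set at which two classes have gap at most $r$ and a third has gap at most $r'$ has volume at most $Crr'$. The set $D(\theta,r)\cap\cY$ has volume at most $Cr$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y_0\in\cY$ and write $S(y_0)=\{k_0,\ldots,k_j\}$. Near $(y_0,\theta_P)$ the gaps of all other classes are bounded away from zero. By (C3), the functions $x_i=g_{k_ik_0}(y;\theta)$, $1\le i\le j$, can be completed by linear forms in $y$ to a system of coordinates depending smoothly on $\theta$. In these coordinates the classifier selects the largest of $0,x_1,\ldots,x_j$. Its regions and faces are therefore polyhedral cones that do not depend on $\theta$. Cover $\cY$ by finitely many such charts and take a smooth partition of unity.

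In each chart a decision region is the image of a fixed cone under a smooth family of diffeomorphisms, so the transport theorem applies. When $\theta$ moves in direction $h$, the region of class $k$ has outward normal velocity $v^\top h$ on $\cF_{kl}$, and that of class $l$ has the opposite velocity. Junctions have surface measure zero. This gives the formula in (a). In the coordinates $x$, each face integral is over a fixed set, and its integrand is a smooth function times $u_k-u_l$ composed with a smooth map. The norm bounds follow.

The first two sets in (b) lie in finitely many intersections of slabs in linearly independent directions, with the stated widths. If $y\in D(\theta,r)\cap\cY$, then two classes have gap at most $Cr$.
\end{proof}

The same coordinates show that face integrals of continuous functions supported in $\cY$ are continuous in $\theta$.

\subsection*{Proof of Proposition~\ref{prop:geometry}}
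The first assertion is Lemma~\ref{lem:geometry}(a) with $u=f\tau$. For $Q\in\cN_\eta$, the difference $R_Q-R_P$ is $O(\eta)$ uniformly on $\Theta$ and in $C^2(U)$. Shrink $U$ and then $\eta$ so that $U\subset\Theta$ and $\nabla^2R_Q\succeq H/2$ on $U$. By (C2), $R_Q$ exceeds $R_Q(\theta_P)$ by a fixed positive amount outside the concentric ball of half the radius. Hence $R_Q$ has a unique minimizer, within $C\eta$ of $\theta_P$, and grows quadratically on the bounded set $\Theta$. Continuity of $\theta_Q$ and $H_Q$ follows from the $C^1$ bound in the lemma. The last part of (C4) persists by continuity of face integrals. \qed

Since $\beta>1$, the set $\cN_\eta$ is compact in the $C^1$ norm. The function $\Phi^\star$ is continuous on it.

\begin{lemma}\label{lem:limit}
Let $G(y,\phi)$ be continuous on $\cY\times\R^{d\times g}$, with $G(y,c\phi)=|c|G(y,\phi)$ for real $c$. Let $\phi(y;\theta)$ have the columns $\phi_k(y;\theta)$ of Section~\ref{sec:adaptive}. If $b\to0$ and $\theta$ tends to an interior point $\theta'$ of $U$, then
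\[
\int G\{y,\phi(y;\theta)\}f(y)\,dy\to\sum_{k<l}\int_{\cF_{kl}(\theta')}\ell(s)\,G\{s,v(e_k-e_l)^\top\}f(s)\,dS(s),
\]
where $\ell$ does not depend on $G$ and $1\le\ell\le\|\kappa\|_1$.
\end{lemma}

\begin{proof}
Derivatives of $\pi_k$ fall on the kernel. Hence
\begin{equation}\label{eq:derivs}
\begin{gathered}
b\,\phi_k(y;\theta)=-\int\one\{C_{\theta+bx}(y)=k\}\nabla\kappa(x)\,dx,\\
\|\nabla^i_\theta\pi_k(y;\theta,b)\|\le Cb^{-i}\one\{y\in D(\theta,b)\},\qquad i=1,2,3.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:geometry}(b), points at which three classes have gap at most $r'$ contribute $O(r')$ for small $b$. We may remove them with a continuous cutoff and let $r'\to0$ at the end. It then suffices to work in a chart in which only two classes $k<l$ compete.

Substitute $g_{kl}(y;\theta)=bz$, so that $dy=b\,dz\,dS/\|\nabla_yg_{kl}\|$. The integrand vanishes outside a bounded range of $z$. Write $\dot g=\nabla_\theta g_{kl}(s;\theta')$ at the limiting point $s$ of the face. If $\dot g=0$, then $b\phi\to0$ for $z\ne0$, and we put $\ell(s)=1$. Otherwise the divergence theorem gives
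\[
b\phi_k=-b\phi_l\to-\int\one(z+x^\top\dot g>0)\nabla\kappa(x)\,dx=\dot g\,\kappa_s(z),
\]
where $\kappa_s$ is the density of the image of $\kappa(x)\,dx$ under $x\mapsto-x^\top\dot g$. The other columns vanish. Put $\ell(s)=\int|\kappa_s|$, which lies between $1$ and $\|\kappa\|_1$. Homogeneity and dominated convergence complete the proof.
\end{proof}

\section{The lower bound for sequential acquisition}\label{S:lower}

We use the van Trees inequality \citep{GL} in the following form. Let $h\in\R^d$ have a smooth, compactly supported prior with Fisher information $I_0$. Let $\overline I$ be the prior mean of the Fisher information of the data, and let $\psi:\R^d\to\R^d$ be continuously differentiable. For any estimators,
\begin{equation}\label{eq:vantrees}
E\|\widehat\psi-\psi(h)\|^2\ge\frac{\{E\operatorname{div}\psi(h)\}^2}{\tr(\overline I+I_0)},\qquad
E(\widehat h-h)(\widehat h-h)^\top\succeq(\overline I+I_0)^{-1}.
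\end{equation}
Dilating the prior makes $I_0$ arbitrarily small.

In our submodels only the posterior probabilities depend on $h$, and they are smooth in $h$ and bounded away from zero. Given the features and the auxiliary randomization, the answers take finitely many values. Their likelihood is the product of the posterior probabilities of the acquired labels. The score is then a martingale, so the Fisher information of any strategy is the expected sum of the information matrices of at most $m$ labels.

We also use the following reduction. Let $\tau^Q\to\tau$ in $C^1$ and fix $\epsilon>0$. On some ball about $\theta_P$, eventually $\nabla^2R_Q\succeq(1-\epsilon)H$. Outside that ball $\cE_Q$ is bounded away from zero. If $\Pi$ is the projection, in the norm $\|\cdot\|_H$, onto a sufficiently small ball about $\theta_P$, it follows that eventually
\begin{equation}\label{eq:projection}
\cE_Q(\theta)\ge\tfrac12(1-\epsilon)\|\Pi\theta-\theta_Q\|_H^2\quad\text{for all }\theta\in\Theta .
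\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}(i)}
Near a point of $\cF_{kl}$ at which $v\ne0$, put $\omega=H^{-1/2}v/\|v\|_{H^{-1}}$ and
\[
u_{iz}=\omega_i\,\tau_z\,\frac{\one(z=k)-\one(z=l)-(\tau_k-\tau_l)}{\sigma},\qquad1\le i\le d,\quad1\le z\le g .
\]
These continuous functions satisfy
\[
\sum_zu_{iz}=0,\qquad\sum_{i,z}u_{iz}^2/\tau_z=1,\qquad u_{ik}-u_{il}=\sigma\omega_i .
\]
Choose compact subsets of the sets $\cF_{kl}\cap\{fv\ne0\}$ that carry nearly all of the integral in \eqref{eq:Phi}. Multiply the $u_{iz}$ by cutoffs supported in disjoint neighborhoods of these subsets, each meeting only its own face. Approximate uniformly by smooth functions with sum zero over $z$, and rescale slightly. By Lemma~\ref{lem:geometry}(a), we obtain smooth $u_i=(u_{i1},\ldots,u_{ig})$ with $\sum_zu_{iz}=0$ and
\begin{equation}\label{eq:least}
\sup_{\cY}\sum_{i,z}\frac{u_{iz}^2}{\tau_z}\le1,\qquad
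\sum_{i=1}^d\{H^{-1/2}\nabla A_{fu_i}(\theta_P)\}_i\ge(1-\epsilon)\Phi^\star(P)^{1/2}.
\end{equation}

Let $Q_h$ have posterior $\tau+m^{-1/2}\sum_ih_iu_i$. For bounded $h$ and large $m$ it belongs to $\cN_\eta$. By the first bound in \eqref{eq:least}, every strategy has $\tr\overline I\le1+o(1)$.

The minimizer $\theta_{Q_h}$ solves $\nabla R_P(\theta)=m^{-1/2}\sum_ih_i\nabla A_{fu_i}(\theta)$. By the implicit function theorem, $\psi(h)=\sqrt mH^{1/2}(\theta_{Q_h}-\theta_P)$ satisfies
\[
\partial\psi/\partial h_i=H^{-1/2}\nabla A_{fu_i}(\theta_P)+o(1),
\]
uniformly for bounded $h$. Combining \eqref{eq:vantrees}--\eqref{eq:least},
\[
\liminf m\,\cR_\eta(m,n,\infty)\ge\frac{(1-\epsilon)^3\,\Phi^\star(P)}{2(1+\tr I_0)}.
\]
Let $I_0\to0$ and $\epsilon\to0$. \qed

\section{Analysis of the adaptive procedure}\label{S:upper}

We first construct kernels with $\|\kappa\|_1$ close to one. Choose smooth functions supported in the unit ball that are biorthogonal to the monomials of degree less than $\beta$. Take a smooth probability density supported in a ball of radius $\epsilon$ about the origin. Its moments of positive order are $O(\epsilon)$. Subtracting the corresponding multiples of the biorthogonal functions gives a kernel with $\|\kappa\|_1=1+O(\epsilon)$.

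\begin{lemma}\label{lem:pilot}
Let $j\ge1$ and $\alpha_j\le1/2$. With overwhelming probability under $Q$, the first $j$ pilot rounds use $O(m/\log^2m)$ labels and
\[
\|\theta^{(j)}-\theta_Q\|\le r_j,\qquad\|\nabla^2\widehat R_j(\theta^{(j)})-H_Q\|\le m^{-c},\qquad\sup_yf\|\widehat\tau-\tau^Q\|\le m^{-c}.
\]
\end{lemma}

\begin{proof}
The grid has polynomially many points, one of which is within $C/m$ of $\theta_Q$. Hoeffding's inequality and quadratic growth give $\|\theta^{(0)}-\theta_Q\|^2\le CN_1^{-1/2}\log m\le r_0^2$.

The functions $f\tau_k^Q$ are uniformly Lipschitz. By Bernstein's inequality their histogram estimates have uniform error $O(m^{-c})$, and so does their sum $\widehat f$. The bound on $\widehat\tau$ follows from $f|\widehat\tau_k-\tau_k^Q|\le|f-\widehat f|+|\widehat f\,\widehat\tau_k-f\tau^Q_k|$.

Proceed by induction, conditionally on $\theta_Q\in B=B(\theta^{(j-1)},r_{j-1})$. By \eqref{eq:derivs} and Lemma~\ref{lem:geometry}(b), the summands of $\nabla^i\widehat R_j$ are bounded by $Cb_j^{-i}$ and have second moments at most $Cb_j^{1-2i}$. The mean of $\nabla^i\widehat R_j$ is the kernel smoothing of $\nabla^iR_Q$, with bias $O(b_j^{\beta+1-i})$ for $i=1,2$. By \eqref{eq:exponents}, $N_jb_j\sim m_0^{2\alpha_j}=b_j^{-2\beta}$. Apply Bernstein's inequality on a net of polynomial size, using the next derivative in \eqref{eq:derivs} between net points. With overwhelming probability,
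\[
\sup_B\|\nabla^i\widehat R_j-\nabla^iR_Q\|\le Cb_j^{\beta+1-i}\log m,\qquad i=1,2 .
\]
Since $\beta>1$, $\widehat R_j$ is strongly convex on $B$. Hence $\|\theta^{(j)}-\theta_Q\|\le C\|\nabla\widehat R_j(\theta_Q)\|\le r_j$. The Hessian bound follows from the H\"older continuity of $\nabla^2R_Q$.

For $j\ge2$, the number of labels in round $j$ is binomial with mean at most
\[
CN_j(r_{j-1}+b_j)\le C(m_0\log^2m+m_0^{2\alpha_j})=O(m/\log^2m).
\]
A further application of Bernstein's inequality completes the proof.
\end{proof}

The next lemma treats the final round for general estimating functions, so that it can be used again in Section~\ref{S:junction}. All its ingredients are nonrandom and may depend on $m$.

\begin{lemma}\label{lem:final}
Let the data have distribution $Q_m\in\cN_\eta$, and write $\theta_m=\theta_{Q_m}$. Let $b$ satisfy the first part of \eqref{eq:bandwidth}, let $N\le m^g$ and $\|\widetilde\theta-\theta_m\|\le b/2$, and put $B=B(\widetilde\theta,b)$. Suppose that functions $\phi_k(y;\theta)\in\R^d$, $\widehat\tau(y)\in[0,1]^g$ and $w(y),q(y)\ge0$ satisfy the following conditions.
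\begin{enumerate}
\item[(a)] On $B$, $\|\nabla^i_\theta\phi_k\|\le Cb^{-i}w$ for $i=0,1,2$. Also $E(w)=O(1)$, $\sup w=o(N/m)$, $w/\log m\le q\le Cw$ and $\liminf E(q)>0$.
\item[(b)] The mean $\mu(\theta)=E\phi_Z(Y;\theta)$ satisfies $\mu(\theta_m)=o(m^{-1/2})$ and $\sup_B\|\nabla\mu+A\|\to0$ for a fixed nonsingular matrix $A$.
\item[(c)] With $\xi=\phi_Z(Y;\theta_m)-\sum_k\widehat\tau_k(Y)\phi_k(Y;\theta_m)$, we have $E(q)\,E(\xi\xi^\top/q)\to\Omega$.
\end{enumerate}
Define $\widehat\theta$ by \eqref{eq:a} and \eqref{eq:Psi}. With overwhelming probability at most $m-m/(2\log m)$ labels are acquired. Moreover $\sqrt m(\widehat\theta-\theta_m)$ converges in distribution, and with its second moments, to $N(0,A^{-1}\Omega A^{-\top})$.
\end{lemma}

\begin{proof}
Condition (a) gives $m/N\to0$ and $\sup q=o(N/m)$. By Bernstein's inequality, $\overline q/E(q)=1+O(m^{-1/3})$ with overwhelming probability. Condition on such a value of $\overline q$. Then $\sup a\to0$, and the number of labels is binomial with mean $m(1-1/\log m)\{1+O(m^{-1/3})\}$. This proves the first claim.

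The function $\Psi$ is an average of $N$ independent copies of
\[
\zeta(\theta)=\sum_k\widehat\tau_k\phi_k+\frac\Delta a\Big(\phi_Z-\sum_k\widehat\tau_k\phi_k\Big).
\]
Its mean is $\mu(\theta)$, because $a>0$ wherever $w>0$. By (a),
\[
\|\nabla^i\zeta\|\le Cb^{-i}N\log m/m,\qquad E\|\nabla^i\zeta\|\le Cb^{-i},
\]
and the product of these two bounds controls the second moment. Bernstein's inequality on a net of polynomial size gives, with overwhelming probability,
\[
\sup_B\|\nabla^i\Psi-\nabla^i\mu\|\le b^{-i}m^{-1/2}\log^2m,\qquad i=0,1.
\]
Since $\beta>1$, we have $m^{-1/2}\log^2m=o(b)$. On this event $\nabla\Psi=-A+o(1)$ uniformly on $B$, so $\Psi$ is injective there. The map $\theta\mapsto\theta+A^{-1}\Psi(\theta)$ is a contraction of $B(\theta_m,b/2)$ into itself. Thus $\widehat\theta$ is the unique zero of $\Psi$ in $B$, and
\begin{equation}\label{eq:linear}
\widehat\theta-\theta_m=\{A+o(1)\}^{-1}\Psi(\theta_m),
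\end{equation}
with a nonrandom bound on the $o(1)$ term.

The first term of $\zeta(\theta_m)$ has second moment at most $CE(w^2)=o(N/m)$. The second has bounded mean and second-moment matrix $E(\xi\xi^\top/a)=(N/m)\{\Omega+o(1)\}$. Therefore $\sqrt m\Psi(\theta_m)$ has mean $o(1)$ and covariance $\Omega+o(1)$. Its summands are $O(m^{-1/2}\log m)$, so Lindeberg's condition holds. All quantities are bounded by powers of $m$, and hence the exceptional events do not affect second moments. The result follows from \eqref{eq:linear}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:adaptive}}
By compactness it suffices to consider a sequence $Q_m\in\cN_\eta$ converging in $C^1$ to some $Q$. The pilot rounds use $O(m_0^{1/(2\gamma)})=o(n)$ units, since $1+\alpha_{j-1}=\alpha_j/\gamma\le1/(2\gamma)$ for $j<K$. Condition on any sequence of pilot outcomes satisfying the conclusions of Lemma~\ref{lem:pilot}. The inequality $\alpha_K>1/2$ is equivalent to $\alpha_{K-1}>1/(2\beta)$. Consequently
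\begin{equation}\label{eq:close}
\|\widetilde\theta-\theta_m\|\le bm^{-c}.
\end{equation}

Apply Lemma~\ref{lem:final} with $w(y)=b^{-1}\one\{y\in D(\widetilde\theta,2b)\}$. Condition (a) follows from \eqref{eq:derivs}, Lemma~\ref{lem:geometry}(b) and \eqref{eq:bandwidth}, except for the lower bound on $E(q)$, which is obtained below. The function $\mu$ is the kernel smoothing of $-\nabla R_{Q_m}$. Hence $\mu(\theta_m)=O(b^\beta)=o(m^{-1/2})$, and (b) holds with $A=H_Q$.

For (c), write $q=q_0+w/\log m$, where $q_0$ is the first term of \eqref{eq:score}. By \eqref{eq:close},
\[
\|E(\xi\xi^\top\mid Y)-\widehat V\|\le Cw^2\big(\|\widehat\tau-\tau^{Q_m}\|+m^{-c}\big).
\]
Lemma~\ref{lem:pilot} and $\int_\cY w\le C$ give $E(w\|\widehat\tau-\tau^{Q_m}\|)\le Cm^{-c}$. As $w/q\le\log m$, it follows that $E(\xi\xi^\top/q)=E(\widehat V/q)+o(1)$. Since $\|\widehat V\|\le Cq_0^2$, we also have $\|\widehat V/q-\widehat V/q_0\|\le Cw/\log m$.

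The functions $q_0$ and $\widehat V/q_0$, with $0/0=0$, are continuous in $(\widehat\tau,\widehat H,\phi)$ and absolutely homogeneous of degree one in $\phi$. By uniform continuity on $\|\phi\|\le1$, replacing $(\widehat\tau,\widehat H)$ by $(\tau^Q,H_Q)$ changes their expectations by $o(1)$. At $\phi=v(e_k-e_l)^\top$ the covariance of $\phi_Z$ is $\sigma^2vv^\top$. Lemma~\ref{lem:limit} now yields, with all quantities evaluated at $Q$,
\[
E(q)\to\int_\cF\ell f\sigma\|v\|_{H^{-1}}dS>0,\qquad
E(\xi\xi^\top/q)\to\int_\cF\ell f\sigma\frac{vv^\top}{\|v\|_{H^{-1}}}dS .
\]
Thus (c) holds, and $\tr(H_Q^{-1}\Omega)=(\int_\cF\ell f\sigma\|v\|_{H^{-1}}dS)^2$ lies between $\Phi^\star(Q)$ and $\|\kappa\|_1^2\Phi^\star(Q)$.

The total number of labels is at most $m$ with overwhelming probability. On $B$ we have $\cE_{Q_m}(\theta)=\{\frac12+o(1)\}\|\theta-\theta_m\|^2_{H_Q}$. Lemma~\ref{lem:final} therefore gives $mE\{\cE_{Q_m}(\widehat\theta)\}\to\tr(H_Q^{-1}\Omega)/2$. The limit is the same along every sequence of pilot outcomes considered, and the remaining outcomes have probability $o(1/m)$. The conclusions hence hold unconditionally. If $\kappa\ge0$, then $\ell=1$, which gives the remaining assertions. \qed

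\subsection*{Proof of Theorem~\ref{thm:main}(ii)}
The upper bound follows from Theorem~\ref{thm:adaptive} on letting $\|\kappa\|_1\to1$. For the lower bound, apply part (i) at each $Q$ with $\max_k\|\tau_k^Q-\tau_k\|_\beta<\eta$, using a neighborhood of $Q$ contained in $\cN_\eta$. These $Q$ are dense in $\cN_\eta$, and $\Phi^\star$ is continuous. \qed

\section{Limited pools and limited rounds}\label{S:resources}

This section proves Theorem~\ref{thm:resources}.

\subsection*{Upper bounds}
Let $\alpha_K>1/2$ and $M=\min(m,n^{2\gamma})$. Suppose that $M\cR_\eta\to\infty$ along a subsequence. Choose $m'\to\infty$ with $m'=o(M)$ and $m'\cR_\eta\to\infty$. Theorem~\ref{thm:adaptive} with budget $m'$ gives a contradiction. Hence $\cR_\eta=O(1/M)$.

If $\alpha_K\le1/2$, run $K$ pilot rounds with budget $m'=\min(m,\lfloor n^{\gamma/\alpha_K}\rfloor)$. They use $o(n)$ units. By Lemma~\ref{lem:pilot}, the expected excess risk of $\theta^{(K)}$ is $O(r_K^2)=O\{(m')^{-2\alpha_K}\log^8m\}$.

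\subsection*{Perturbations near a face}
We may decrease $\eta$, since this only decreases $\cR_\eta$. Choose $s_0\in\cF_{kl}$ with $f(s_0)v(s_0)\ne0$. Let $\chi$ be smooth, with $0\le\chi\le1=\chi(s_0)$. Take its support so small that only classes $k$ and $l$ compete there, and that
\[
\nabla_\theta g_{kl}(y)^\top H^{-1}\nabla_\theta g_{kl}(y')>0\quad\text{for }y,y'\in\supp\chi .
\]
Let $\omega:\R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. For $Q\in\cN_\eta$, let $Q[\lambda,b]$ have posterior
\[
\tau^Q+\lambda\,\chi\,\omega\{g_{kl}(\cdot\,;\theta_Q)/b\}(e_k-e_l).
\]
It differs from $Q$ only on $T(Q,b)=\{y\in\supp\chi:|g_{kl}(y;\theta_Q)|\le b\}$. We use either $b=\infty$ or $b\to0$, and $0\le\lambda\le c_0\min(1,b)^\beta$. The perturbation then has H\"older norm at most $Cc_0$. Choose $c_0$ so that the bounded number of successive perturbations of $P$ made below remain in $\cN_\eta$. We record two facts.

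First, let $\theta(\lambda)$ be the risk minimizer under $Q[\lambda,b]$. By \eqref{eq:gradient} and strong convexity, $\|\theta(\lambda)-\theta_Q\|\le C\lambda$, which is $o(b)$ when $b\to0$. The factor $\omega$ thus equals one on $\cF_{kl}\{\theta(\lambda)\}\cap\supp\chi$. Differentiating the stationarity equation gives
\[
\frac{d\theta}{d\lambda}=2H^{-1}_{Q[\lambda,b]}\int_{\cF_{kl}\{\theta(\lambda)\}}f\chi v\,dS .
\]
By the choice of $\chi$, for small $\eta$,
\begin{equation}\label{eq:moves}
\frac d{d\lambda}g_{kl}\{y;\theta(\lambda)\}\ge c\quad\text{for all }y\in\supp\chi .
\end{equation}

Second, fix a strategy and let $M$ be the number of labels it acquires in $T(Q,b)$ during its first $j$ rounds. Consider the law of the features, the randomization and the answers of these rounds. For every $M_0$, its versions under $Q$ and $Q[\lambda,b]$ have total variation distance at most
\begin{equation}\label{eq:tv}
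Q(M>M_0)+C\lambda M_0^{1/2}.
\end{equation}
To see this, reveal the labels one at a time and stop just before the count in $T(Q,b)$ would exceed $M_0$. By the chain rule, the stopped records have Kullback--Leibler divergence at most $C\lambda^2M_0$. Pinsker's inequality gives \eqref{eq:tv}. In particular, the distance tends to zero if $\lambda^2M\to0$ in probability under $Q$.

If this holds for the complete record of the strategy, then $Q$ and $Q[\lambda,b]$ are asymptotically indistinguishable. By \eqref{eq:moves} their minimizers are at least $c\lambda$ apart. Quadratic growth then forces an expected excess risk of at least $c\lambda^2$ under one of them.

\subsection*{Lower bounds}
The term $m^{-1}$ is Theorem~\ref{thm:main}(i). For the other terms, let $L=L_m\to\infty$ be arbitrary.

Take $Q=P$, $b=(Ln)^{-1/(2\beta+1)}$ and $\lambda=c_0b^\beta$. The expected number of pool members in $T(P,b)$ is $O(nb)$, and $nb\lambda^2\to0$. Hence $\cR_\eta\ge c(Ln)^{-2\gamma}$ for large $m$.

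Now let $K<\infty$. Put $\lambda_j=c_0(Lm)^{-\alpha_j}$ for $j\ge0$, $b_0=\infty$, and $b_j=(Lm)^{-\alpha_j/\beta}$ for $j\ge1$. Given a sequence of strategies, we construct $Q_0,\ldots,Q_K$ with the following property. If $M_j$ counts the labels acquired in $T(Q_j,b_j)$ during the first $j$ rounds, then $\lambda_j^2M_j\to0$ in probability under $Q_j$. The property is trivial for $Q_0=P$.

Suppose that it holds for some $j<K$. By \eqref{eq:moves}, a given point belongs to $T(Q_j[\lambda,b_j],b_{j+1})$ for a set of $\lambda\in[0,\lambda_j]$ of length at most $Cb_{j+1}$. Averaging over $\lambda$, we find a nonrandom value for which $Q_{j+1}=Q_j[\lambda,b_j]$ satisfies
\[
\lambda_{j+1}^2E_{Q_j}(M_{j+1})\le\frac{Cm\,b_{j+1}\lambda_{j+1}^2}{\lambda_j}=\frac{Cc_0}{L}\to0 .
\]
The equality uses $(2+1/\beta)\alpha_{j+1}=1+\alpha_j$. The units requested in the first $j+1$ rounds, and hence $M_{j+1}$, are determined by the record of the first $j$ rounds. By \eqref{eq:tv}, the laws of that record under $Q_j$ and $Q_{j+1}$ have total variation distance tending to zero. The property therefore holds for $j+1$.

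Comparing $Q_K$ with $Q_K[\lambda_K,b_K]$ gives $\cR_\eta\ge c(Lm)^{-2\alpha_K}$ for large $m$. Since $L$ may grow arbitrarily slowly, both $n^{2\gamma}\cR_\eta$ and $m^{2\alpha_K}\cR_\eta$ are bounded away from zero. For $K=\infty$ the last term of $\varrho$ is smaller than $m^{-1}$. \qed

\section{Correctly specified boundaries}\label{S:junction}

This section proves Theorem~\ref{thm:junction}.

\subsection*{Lower bound}
Choose $\epsilon_m\to0$ with $\epsilon_mm^{1/(2\beta)}\to\infty$ and, if $j<j^\star$, with $n\epsilon_m^{j+1}=o(m)$. Let $\omega:\R\to[0,1]$ be smooth, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Put
\[
\chi_k(y)=\prod_l\omega\{g_{lk}(y;\theta_P)/\epsilon_m\},\qquad S_m(y)=\{k:\chi_k(y)>0\}.
\]
Thus $\chi_k=1$ when class $k$ has gap at most $\epsilon_m/2$, and $\chi_k=0$ when its gap is at least $\epsilon_m$. For bounded $h$ define
\[
d_k=\delta_k(y;\theta_P+h/\sqrt m)-\delta_k(y;\theta_P),\qquad
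\bar d=\frac{\sum_k\tau_k\chi_kd_k}{\sum_k\tau_k\chi_k},
\]
and let $Q_h$ have posterior probabilities proportional to $\tau_k\exp\{\chi_k(d_k-\bar d)\}$.

The denominator of $\bar d$ is at least $1/g$. Derivatives of $\tau^{Q_h}-\tau$ of any order $i$ are therefore $O(m^{-1/2}\epsilon_m^{-i})$. By interpolation its H\"older norm is $O(m^{-1/2}\epsilon_m^{-\beta})=o(1)$, so $Q_h\in\cN_\eta$ for large $m$.

Since $m^{-1/2}=o(\epsilon_m)$, a class with gap above $\epsilon_m/2$ maximizes neither $\tau_k^{Q_h}$ nor $\delta_k(y;\theta_P+h/\sqrt m)$. For the remaining classes, $\log\tau^{Q_h}_k$ equals $\delta_k(y;\theta_P+h/\sqrt m)$ plus a term free of $k$. Hence $C_{\theta_P+h/\sqrt m}$ is a Bayes rule for $Q_h$, and $\theta_{Q_h}=\theta_P+h/\sqrt m$.

Let $\bar t$ be the average of the $t_k$ with weights $\tau_k\chi_k$. Up to a uniform error $o(1)$, $m$ times the information about $h$ in a label at $y$ is
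\[
\cov\{\chi_Z(t_Z-\bar t)\mid Y=y\}\preceq\sum_k\tau_k\chi_k(t_k-\bar t)(t_k-\bar t)^\top\preceq J_{S_m(y)}(y).
\]
The last step holds because replacing the weighted mean $\bar t$ by $\bar t_{S_m(y)}$ increases the sum, and $\chi_k\le1$.

Let $\mathcal J$ be the closed convex hull of $0$ and of the matrices $J_{S(y)}(y)$ with $f(y)>0$ and $|S(y)|\le j+1$. We claim that the distance from $J_{S_m(y)}(y)$ to $\mathcal J$ tends to zero, uniformly over $y\in\supp f$ with $|S_m(y)|\le j+1$. Any sequence of such points has a subsequence along which $S_m(y_m)=S$ is constant and $y_m\to s$, with $S\subseteq S(s)$. By (C5) and the coordinates of Lemma~\ref{lem:geometry}, $s$ is a limit of points $s'$ with $f(s')>0$ and $S(s')=S$. Thus $J_S(s)\in\mathcal J$, which proves the claim.

If $j<j^\star$, Lemma~\ref{lem:geometry}(b) shows that the expected number of pool members with $|S_m(y)|>j+1$ is $O(n\epsilon_m^{j+1})=o(m)$. If $j=j^\star$, there are none for large $m$. Hence every strategy has $\overline I\preceq I+o(1)\,\mathrm{Id}$ for some $I\in\mathcal J$. By \eqref{eq:vantrees} and \eqref{eq:projection},
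\[
\liminf m\,\cR^{\mathrm B}_\eta\ge\tfrac12\min_{I\in\mathcal J}\tr\{H(I+I_0)^{-1}\}.
\]
As the prior is dilated, the minimum increases to $\Phi_j$, by compactness of $\mathcal J$ and positivity of $H$.

\subsection*{Upper bound}
Fix a design in \eqref{eq:Phij} with atoms $s_i$, weights $\nu_i$ and nonsingular information $I(\nu)=\sum_i\nu_iJ_{S_i}(s_i)$, where $S_i=S(s_i)$. We may assume that $j_i=|S_i|-1\ge1$. Let $G_i(y;\theta)\in\R^{j_i}$ collect the contrasts of the classes in $S_i$ with one of them. Put
\[
u_{ik}=\one(k\in S_i)\{t_k(s_i)-\bar t_{S_i}(s_i)\}.
\]
The tied classes have equal posterior probabilities, so $\sum_ku_{ik}=0$.

Take smooth functions $\chi_i\ge0$ supported in disjoint balls of small radius $\epsilon$ about the $s_i$, on which $f>0$ and only the classes in $S_i$ compete. Normalize them so that the image of $f\chi_i\,dy$ under $G_i(\cdot\,;\theta_P)$ has density one at the origin. Let $\kappa_i$ be kernels on $\R^{j_i}$ with $\|\kappa_i\|_1\le1+\epsilon$.

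Run the pilot rounds of Section~\ref{sec:adaptive}, which is possible because $1+j/(2\beta)\ge1/(2\gamma)$. The assumption on $n$ allows a choice of $b$ in \eqref{eq:bandwidth} with $Nb^j/m\to\infty$. In the final round use $\widehat\tau=0$ and
\begin{gather*}
W_i(y;\theta)=\nu_i\chi_i(y)\,b^{-j_i}\kappa_i\{G_i(y;\theta)/b\},\qquad\phi_k=\sum_iW_iu_{ik},\\
w=\sum_i\chi_i\,b^{-j_i}\one\{\|G_i(y;\widetilde\theta)\|\le C_1b\},\qquad q=\sum_i|W_i(y;\widetilde\theta)|+w/\log m .
\end{gather*}
As before, consider admissible distributions $Q_m\to Q$ in $C^1$ and pilot outcomes satisfying the conclusions of Lemma~\ref{lem:pilot}, and hence \eqref{eq:close}. For a large enough constant $C_1$, condition (a) of Lemma~\ref{lem:final} holds, since $\sup w=O(b^{-j})$.

Let $\Lambda_i(x,\theta)$ be the density at $x$ of the image of the vector measure $f\chi_i\sum_k\tau^{Q_m}_ku_{ik}\,dy$ under $G_i(\cdot\,;\theta)$. In the coordinates of Lemma~\ref{lem:geometry} it is an integral over the remaining variables, and so has bounded $\beta$-H\"older norm in $(x,\theta)$. Moreover,
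\[
\mu(\theta)=\sum_i\nu_i\int\kappa_i(x)\Lambda_i(bx,\theta)\,dx .
\]
Each point of $\supp\chi_i$ with $G_i(y;\theta_m)=0$ lies in the closure of the interior of the decision region of every class in $S_i$. Because $C_{\theta_m}$ is a Bayes rule, the probabilities $\tau^{Q_m}_k$, $k\in S_i$, are equal there. Thus $\Lambda_i(0,\theta_m)=0$ and $\mu(\theta_m)=O(b^\beta)=o(m^{-1/2})$. Also $\nabla\mu\to-A$ uniformly on $B$, where $A=-\sum_i\nu_i\nabla_\theta\Lambda_i(0,\theta_Q)$ is computed under $Q$ and is continuous in $Q$.

We evaluate $A$ at $Q=P$. Since $\sum_k\tau_ku_{ik}$ vanishes on the tie set, only its own derivative contributes. Let $y(\theta)$ move with the tie set. The values $\delta_k\{y(\theta);\theta\}$, $k\in S_i$, remain equal. By \eqref{eq:correct}, the gradient of $\log\tau_k\{y(\theta)\}$ at $\theta_P$ is $-t_k$ plus a term common to these classes. The derivative of $\sum_k\tau_k\{y(\theta)\}u_{ik}$ is therefore
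\[
-\sum_k\tau_ku_{ik}t_k^\top=-J_{S_i}(s_i)+O(\epsilon).
\]
Hence $A=I(\nu)+O(\epsilon)$ at $Q=P$, and (b) holds for small $\epsilon$ and then small $\eta$.

For (c), replacing $\theta_m$ by $\widetilde\theta$ in $\xi$ changes $E(\xi\xi^\top/q)$ by $O(m^{-c}\log m)$. Deleting the term $w/\log m$ from $q$ then changes it, and $E(q)$, by $O(1/\log m)$. The supports of the $W_i$ are disjoint, so
\[
E(q)=\sum_iE|W_i|+o(1),\qquad E(\xi\xi^\top/q)=\sum_iE\big(|W_i|\,u_{iZ}u_{iZ}^\top\big)+o(1),
\]
with $W_i=W_i(Y;\widetilde\theta)$. By the same change of coordinates, both expressions have limits that are continuous in $Q$. At $Q=P$ these limits are $1+O(\epsilon)$ and $I(\nu)+O(\epsilon)$. Lemma~\ref{lem:final} gives
\[
\lim_{\eta\to0}\limsup_{m\to\infty}m\,\cR_\eta^{\mathrm B}\le\tfrac12\tr\{HI(\nu)^{-1}\}+O(\epsilon).
\]
Let $\epsilon\to0$ and take the infimum over $\nu$. \qed

\end{document}
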